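# Provable Scaling Laws of Grokking Time in Data, Width and Irrep Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained on part of a group's multiplication table can memorize quickly and generalize much later. We determine the length of this delay for two-layer bilinear networks trained from random initialization by noisy gradient descent, with cross-entropy loss and weight decay. Let the group have order $M$, let $D$ be the smallest dimension of a nontrivial irreducible representation, and let there be $n$ samples and $K$ hidden nodes. In an overparameterized regime with polylogarithmic hyperparameters, training has three stages. (I) The network fits every sample in constant time, while held-out accuracy stays at chance. (II) For every large finite group, the first Fourier feature reaches critical size at time $\exp(\tilde\Theta(DKM^3/n^2))$. (III) For all abelian, symmetric and finite simple groups, held-out accuracy rises to $1-o(1)$ on the same time scale. Near the smallest width that memorizes, this gives the law $n\log T=\tilde\Theta(DM^2)$, valid from $n\approx DM$ to $n\approx M^2$ up to logarithmic factors. The network has finite width, all layers are trained together, and both time bounds are unconditional.

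## 1 Introduction

The first grokking experiments showed that the delay before generalization grows rapidly as the training set shrinks (Power et al., 2022). A theory of grokking should therefore say how much data and how much time a given task needs.

Tian (2025) approaches this question through an energy function whose local maxima are irreducible representations (*irreps*) of the group. Theorem 4 of that paper states that $n\gtrsim d^2M\log M$ samples preserve the maxima of dimension $d$. This concerns the stability of features that are already present. It does not show that training finds them, and the transition times are left open.

We determine these times for a complete training process. For the groups listed in the abstract, the grokking time satisfies
$$\log T_{\rm grok}=\tilde\Theta\!\left(\frac{DKM^3}{n^2}\right),$$
where $\tilde\Theta$ hides powers of $\log M$. In *Stage I*, the network enters a metastable state that memorizes the data (Thm. 1). In *Stage II*, a rare fluctuation gives some node a Fourier coefficient of critical size (Thm. 2). In *Stage III*, the information stored in the weights falls to $o(n)$, which forces generalization (Thm. 3).

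**Comparison with existing analyses.** Earlier guarantees for group arithmetic concern solutions of small norm, training on the full table, or specially constructed initializations (Sec. 7). Here we follow a randomly initialized network on a random, vanishing fraction of the table. We bound its generalization time from both sides and identify how that time depends on the group.

**Summary.**

- *Data and time trade off exponentially.* With time budget $T$ and near-minimal width, the critical sample size is $\tilde\Theta(DM^2/\log T)$.
- *Stable features can be hard to find.* Modular addition is grokked from $M\,\mathrm{polylog}\,M$ samples, but this takes time $\exp(\tilde\Theta(M))$.
- *Irrep dimension enters the exponent.* With $n=M^2/\mathrm{polylog}\,M$, cyclic groups take quasi-polynomial time and $\mathrm{PSL}_2(q)$ takes time $\exp(\tilde\Theta(M^{1/3}))$.

## 2 Problem formulation

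**The task.** Let $H$ be a group of order $M$ and put $L=\log M$. The training set $\Omega$ consists of $n$ independent uniform *cells* $(a_i,b_i)\in H^2$, with labels $y_i=a_ib_i$. All other cells are held out.

**The network.** Node $j\le K$ has weights $u_j,v_j,w_j\in\mathbb R^H$, and $\theta$ collects all weights. The logit of class $c$ on input $(a,b)$ is
$$f_{(a,b,c)}(\theta)=\frac{s}{\sqrt K}\sum_{j=1}^Ku_{ja}v_{jb}w_{jc},\qquad s=\frac1L .$$
Since $4uv=(u+v)^2-(u-v)^2$, each node is a tied pair of quadratic neurons. The prediction is the class with the largest logit.

**Training.** Let $q_i$ be the softmax on sample $i$, and let $\ell_i=-\log q_i(y_i)$. Set $\beta=L^5$, $U=\beta\sum_i\ell_i$ and $V=\frac12|\theta|^2+U$. We run
$$d\theta_t=-\nabla V(\theta_t)\,dt+\sqrt2\,dB_t,\tag{1}$$
reflected at the boundary of the box $\mathfrak B=[-L^2,L^2]^{3MK}$. After rescaling time, this is noisy gradient descent on the mean cross-entropy, with weight clipping and with weight decay and temperature both equal to $1/(\beta n)$.

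The initial law $\gamma$ is the standard Gaussian conditioned on $\mathfrak B$. Given the data, $\mu_t$ is the law of $\theta_t$, and $\pi\propto e^{-U}\gamma$ is the stationary law.

**Two dimensions of a group.** Let $D_-$ be the smallest dimension of a nontrivial complex irrep. This is the quasirandomness parameter of Gowers (2008). For a probability distribution $\nu$ on unitary irreps, put
$$\chi_\nu(h)=\mathbb E_{\rho\sim\nu}\,\frac{\operatorname{Re}\operatorname{tr}\rho(h)}{\dim\rho}.$$
Let $D_+$ be the least $D$ for which some $\nu$, supported in dimensions at most $D$, has $\chi_\nu(h)\le1-1/L$ for all $h\ne1$. Thus irreps of dimension at most $D_+$ suffice to tell group elements apart, and $D_-\le D_+$.

**The regime.** Put $\Gamma=KM^3/n^2$. Each theorem assumes, for the indicated $D$, that
$$n\le\frac{M^2}{L^A},\qquad \frac nM\,L^A\le K\le\frac{(n/M)^2}{DL^A}.\tag{2}$$
Here $A$ is a sufficiently large absolute constant and $M$ is sufficiently large. The letters $c,C,C_1,C_2$ denote absolute constants that do not depend on $A$.

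A quantity is *negligible* if it is $O(M^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is negligible. Each theorem holds w.o.p. over the training set. Probabilities inside a theorem refer to the initialization and the noise.

## 3 Stage I: Memorization

**Theorem 1 (Memorization plateau).** *Assume (2) with $D=D_-$, and let $T_-=\exp(D_-\Gamma/L^C)$.*

1. *For each $t\in[1,T_-]$, w.o.p. every training sample has $\ell_i\le1/L$ and is therefore classified correctly.*
2. *For each $t\in[0,T_-]$, every held-out cell is classified correctly with probability at most $2/M$.*

The proof describes all the logits (Proposition 1). Training raises the $n$ observed logits. Every other logit stays close to that of an untrained network driven by the same noise.

## 4 Stage II: Feature emergence

We measure the strongest Fourier feature of $z\in\mathbb R^H$ by
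$$\operatorname{amp}(z)=\max_{\rho\ \text{nontrivial}}\Big\|\sum_hz_h\,\rho(h)\Big\|_{\rm op}.$$
Let $\operatorname{amp}(\theta)$ be the maximum over all $u_j,v_j,w_j$. It is $\tilde O(\sqrt M)$ at initialization. The *critical amplitude* is the much larger value $\lambda_*=\sqrt{M\Gamma}/L^{C_1}$, with $C_1$ from Proposition 1. Let $T_{\rm em}$ be the first time that $\operatorname{amp}(\theta_t)\ge\lambda_*$.

**Theorem 2 (Scaling law of feature emergence).** *Let $H$ be any finite group, and assume (2) with $D=D_-$. With probability at least $1-1/L$,*
$$L^{-C}D_-\Gamma\ \le\ \log T_{\rm em}\ \le\ L^{C}D_-\Gamma .$$

**Where the exponent comes from.** Ignore logarithms, and give one node a component of norm $z$ in an irrep of dimension $d$. Weight decay charges $z^2$. The loss falls by about $z^3n/\sqrt{dKM^3}$. The gain overtakes the cost at $z^2\approx d\,\Gamma$, so this is the height of the barrier. The main work is to show that no cheaper route exists, even though all nodes interact through the loss.

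## 5 Stage III: Generalization

Define the free energy $\mathcal F(\mu)=\mathrm{KL}(\mu\|\gamma)+\mathbb E_\mu U$.

**Theorem 3 (Generalization).** *Let $H$ be any finite group, and assume (2) with $D=D_+$. For every $t\ge\exp(L^CD_+\Gamma)$, we have $\mathcal F(\mu_t)\le n/L^2$, and the expected held-out accuracy is at least $1-1/L$.*

The proof does not require (1) to have mixed. While the training residual is appreciable, some node can lower the energy by crossing a barrier of height $\tilde O(D_+\Gamma)$. The residual must therefore become very small. Homogeneity of the network turns a small residual into a small free energy, and a PAC-Bayes bound then controls the test error.

## 6 How long does grokking take?

Let $T_{\rm grok}$ be the first time at which the expected held-out accuracy reaches $1/2$.

**Corollary 1 (Scaling law of grokking time).** *Suppose $H$ is abelian, symmetric or simple, or has all irreps of dimension at most $L$. Put $D=D_-$, and assume (2) with $D_+$. Then*
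$$\log T_{\rm grok}=\tilde\Theta(DKM^3/n^2).$$
*In particular, for $DML^{2A+2}\le n\le M^2/L^A$ and $K=\lceil L^An/M\rceil$,*
$$n\log T_{\rm grok}=\tilde\Theta(DM^2).$$

*Proof.* By Theorems 1 and 3, it suffices to show $D_+\le LD_-$.

The distribution $\nu(\rho)=(\dim\rho)^2/M$ has $\chi_\nu(h)=0$ for $h\ne1$. Hence $D_+$ is at most the largest irrep dimension.

For $S_k$ and $A_k$, the standard representation has dimension $k-1\le L$ and normalized character at most $1-2/(k-1)$ away from the identity.

For simple groups of Lie type, every nontrivial irreducible character satisfies $|\chi(h)|\le c\,\chi(1)$ for $h\ne1$, with an absolute $c<1$ (Gluck, 1993, 1995). So $D_+=D_-$. By the classification, this covers all large simple groups. ∎

**Data size.** In this regime the critical data size depends on the time budget. For modular addition at near-minimal width, $M^{2-\alpha}$ samples with $0<\alpha<1$ need time $\exp(M^{\alpha+o(1)})$. The near-linear sample size of Tian (2025) is the slow end of this curve.

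**Width.** Once the network can memorize, extra nodes delay grokking. They share the work of memorization, which weakens the force on each node.

**The group.** The exponent is linear in $D$. For $\mathrm{PSL}_2(q)$ we have $D\asymp q\asymp M^{1/3}$, which gives the separation stated in the introduction.

## 7 Related works

**Grokking on groups.** Mohamadi et al. (2024) prove that equivariant kernel methods need a constant fraction of the modular addition table. They also show that networks with large $\ell_\infty$-normalized margin generalize from $\tilde O(M^{5/3})$ samples. Morwani et al. (2024) characterize maximum-margin features, and the directions in Lemma 7 are a randomized form of their irrep neurons. He et al. (2026a,b) and Marchetti et al. (2026) analyze feature dynamics on the full table. Kumar and Sankaranarayanan (2026) and Kim (2026) prove results from constructed or symmetric initializations.

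**Metastability.** The picture of grokking as a first-order transition is due to Rubin et al. (2024). Ersoy and Wiesner (2026) propose noise-activated escape as its mechanism and study it in deep linear networks. Ben Arous et al. (2020) use free-energy barriers to prove lower bounds for tensor PCA. Lyu et al. (2024) analyze a different source of delay, the slow decay of a large initialization.

**Techniques.** Arguing from small Fisher information before mixing follows Balasubramanian et al. (2022) and Liu et al. (2024). Harel et al. (2025) combine free-energy monotonicity with PAC-Bayes. Lemma 2 localizes the rotation argument of Maurey and Pisier (Pisier, 1986).

## 8 Conclusion, limitations, and future work

We proved a two-sided law that relates grokking time to data, width and irrep dimension.

**Limitations.** The results concern continuous-time noisy training of bilinear nodes with the stated hyperparameters. Other optimizers, architectures or noise levels may generalize faster. The exponents match only up to large powers of $\log M$, and constant training fractions are excluded. Theorem 2 locates the birth of a feature and does not describe its final shape. When $D_+\gg D_-$, the emergence time is determined, but a gap remains for the time of full generalization.

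## References

- Bakry, Gentil, Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.*
- Balasubramanian, Chewi, Erdogdu, Salim, Zhang (2022). Towards a theory of non-log-concave sampling. COLT.
- Ben Arous, Gheissari, Jagannath (2020). Algorithmic thresholds for tensor PCA. *Ann. Probab.*
- Borell (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*
- Catoni (2007). *PAC-Bayesian Supervised Classification.*
- Ersoy, Wiesner (2026). Noise-driven escape from metastable phases explains grokking in deep neural networks. arXiv:2606.17120.
- Gluck (1993). Character value estimates for non-semisimple elements. *J. Algebra.*
- Gluck (1995). Sharper character value estimates for groups of Lie type. *J. Algebra.*
- Gowers (2008). Quasirandom groups. *Combin. Probab. Comput.*
- Harel, Wolanowsky, Vardi, Srebro, Soudry (2025). Temperature is all you need for generalization in Langevin dynamics and other Markov processes. arXiv:2505.19087.
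- He, Wang, Chen, Yang (2026a). On the mechanism and dynamics of modular addition. arXiv:2602.16849.
- He, Wang, Zhang, Chen, Yang (2026b). Neural networks provably learn spectral representations for group composition. arXiv:2606.02993.
- Kim (2026). Grokking on interpolation fibers. arXiv:2612.44264.
- Kumar, Sankaranarayanan (2026). Flat loss, evolving features. arXiv:2610.22593.
- Liu, Mohanty, Raghavendra, Rajaraman, Wu (2024). Locally stationary distributions. FOCS.
- Lyu, Jin, Li, Du, Lee, Hu (2024). Dichotomy of early and late phase implicit biases can provably induce grokking. ICLR.
- Marchetti, Kunin, Myers, Acosta, Miolane (2026). Sequential group composition. arXiv:2602.03655.
- Mohamadi, Li, Wu, Sutherland (2024). Why do you grok? arXiv:2407.12332.
- Morwani, Edelman, Oncescu, Zhao, Kakade (2024). Feature emergence via margin maximization. ICLR.
- Pisier (1986). Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206.
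- Power, Burda, Edwards, Babuschkin, Misra (2022). Grokking. arXiv:2201.02177.
- Rubin, Seroussi, Ringel (2024). Grokking as a first order phase transition in two layer networks. ICLR.
- Tian (2025). Provable scaling laws of feature emergence from learning dynamics of grokking. arXiv:2509.21519.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*

## A Preliminaries

### A.1 Conventions and standard tools

Put
$$m=\frac nM,\quad p=\frac n{M^2},\quad\kappa=\sqrt{\frac mK},\quad\varepsilon=\sqrt\kappa+\sqrt p,\quad t_1=L^2 .$$
Then $\Gamma=1/(\kappa^2p)$. Condition (2) gives $\kappa^2,p\le L^{-A}$, $m\ge L^{2A}$, $K\le M^2$ and $D\Gamma\le M$.

Both $Y\lesssim Z$ and $Y=\tilde O(Z)$ mean $|Y|\le L^CZ$. Since $C$ does not depend on $A$, any $\tilde O(\varepsilon)$ term can be made smaller than a prescribed power of $1/L$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a matrix.

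For $k\ge3$, in time $M^{-3k}$ no coordinate moves by more than $M^{-k}$, except with probability $e^{-M^2}$. By a union bound over a grid, the fixed-time estimates below therefore hold w.o.p. simultaneously on $[0,t_1]$.

We use the following facts. In (T1) and (T3), $\|\cdot\|_\circ$ is any seminorm.

**(T1)** For a centered Gaussian vector $Z$, the mean $\mathbb E\|Z\|_\circ$ is monotone in the covariance, and $(\mathbb E\|Z\|_\circ^q)^{1/q}\le C\sqrt q\,\mathbb E\|Z\|_\circ$. For matrices $A_k$ of size at most $M^C$ and independent standard Gaussians $\gamma_k$, we have (Tropp, 2012)
$$\mathbb E\Big\|\sum\gamma_kA_k\Big\|\lesssim\Big\|\sum A_kA_k^\top\Big\|^{1/2}+\Big\|\sum A_k^\top A_k\Big\|^{1/2}.$$

**(T2)** If a set has Gaussian measure at least $1/2$, its Cameron–Martin neighborhood of radius $r$ has measure at least $1-e^{-r^2/2}$ (Borell, 1975).

**(T3)** Let $G$ be a vector-valued function on the uniform cube $\{\pm1\}^n$, and let $\partial_iG$ be its change when bit $i$ is flipped. For $q\ge1$, the $L^q$ norm of $\|G-\mathbb EG\|_\circ$ is at most $C\log n$ times that of $\|\sum_i\gamma_i\partial_iG\|_\circ$ (Pisier, 1986).

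**(T4)** Let $\tilde\pi$ have an $\alpha$-strongly convex potential on a convex domain. Then $\mathrm{KL}(\mu\|\tilde\pi)\le\frac1{2\alpha}\mathbb E_\mu|\nabla\log\frac{d\mu}{d\tilde\pi}|^2$, and its Langevin diffusion contracts KL by $e^{-2\alpha t}$. A 1-Lipschitz function exceeds its median by $r$ with probability at most $2e^{-\alpha r^2/4}$ (Bakry et al., 2014).

### A.2 Residuals and weights

Let $R\in\mathbb R^{H^3}$ be minus the gradient of $U$ with respect to the logits, and let $\Lambda\succeq0$ be the corresponding Hessian. Let $J=\partial f/\partial\theta$. For a tensor $\psi$, write $\psi[z]$ for the matrix obtained by contracting one index with $z\in\mathbb R^H$. Bounds on $\psi[z]$ apply to all three choices of index. Then
$$\nabla U=-J^\top R,\qquad\nabla^2U=J^\top\Lambda J-S .$$
Here $S$ is block diagonal over nodes. Its $j$-th block is formed from $sK^{-1/2}$ times $R[u_j],R[v_j],R[w_j]$ and their transposes.

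Pool the training set with an independent copy. For a sample $e$ in cell $(a,b)$, let $W_e(a,b,c)=\mathbf 1[c=ab]+1/M$, and let $W_e$ vanish on other cells. Let $W$ be the sum of $W_e$ over the pool. By the Chernoff and matrix Bernstein inequalities, the pool is w.o.p. *regular* in the following sense. Every cell occurs at most $L^2$ times, and each matrix $N$ obtained by summing $W$ over one index satisfies
$$\max N\lesssim1,\qquad\text{row and column sums}\le Cm,\qquad N(\mathcal A\times\mathcal B)\lesssim p|\mathcal A||\mathcal B|+\sqrt{m|\mathcal A||\mathcal B|}\tag{3}$$
for all $\mathcal A,\mathcal B\subseteq H$. Write $\|\varphi\|_W^2=\sum_xW_x\varphi_x^2$, with dual norm $\|\psi\|_*^2=\sum_x\psi_x^2/W_x$.

### A.3 A capped loss

We first analyze a loss whose gradient cannot concentrate on a wrong class. We then show that the cap is inactive.

Fix a smooth $\Psi$ that equals $\exp$ on $(-\infty,2]$, has $\Psi''>0$, and has bounded first three derivatives. For a sample $e$ with label $y$ and logits $f\in\mathbb R^H$, define
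$$\tilde\ell(f)=-f_y+\min_{z\in\mathbb R}\Big\{z-1+e^{f_y-z}+\frac1M\sum_{c\ne y}\Psi(f_c-z+L)\Big\}.$$

**Lemma 1 (Capped loss).** *The function $\tilde\ell$ is smooth and convex. Its gradient sums to zero, $|\nabla\tilde\ell|\le CW_e$ entrywise, and $\nabla^2\tilde\ell\preceq C\operatorname{diag}W_e$. It equals the cross-entropy if all wrong logits lie in $[-\frac12,\frac12]$. If at most $M/L$ wrong logits lie outside this interval, then*
$$|\nabla^3\tilde\ell(\alpha,\varphi,\varphi)|\le C\sum_cW_e(c)\,\hat\alpha_c\,\varphi_c^2,\qquad\hat\alpha_c=|\alpha_c|+\sum_{c'}W_e(c')|\alpha_{c'}|.$$

*Proof.* The expression in braces is jointly convex and strictly convex in $z$. At the minimizer, $q_y=e^{f_y-z}$ and $q_c=\Psi'(f_c-z+L)/M$ sum to one, and $\nabla\tilde\ell=q-e_y$.

Define $\omega,\omega'$ in the same way using second and third derivatives, so $\omega,|\omega'|\le CW_e$. Let a bar denote the $\omega$-weighted average. Implicit differentiation gives
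$$\nabla^2\tilde\ell(\varphi,\varphi)=\sum_c\omega_c(\varphi_c-\bar\varphi)^2,\qquad\nabla^3\tilde\ell(\alpha,\varphi,\varphi)=\sum_c\omega_c'(\alpha_c-\bar\alpha)(\varphi_c-\bar\varphi)^2 .$$
If all wrong logits are small, $z=\log\sum_ce^{f_c}$ keeps every argument of $\Psi$ below $2$ and is the minimizer.

If all but $M/L$ are small, then $z-L\ge-1$, since otherwise $\sum_cq_c>1$. Hence $\omega_c=q_c$ on the small logits, and the other wrong classes carry $q$-mass $O(1/L)$. Thus $\sum_c\omega_c\ge1/2$, which gives the last bound. ∎

## B Memorization (Sec. 3)

Until the end of the proof of Proposition 1, we use the capped loss. In Lemmas 2–5 the dataset is any fixed subset of a fixed regular pool.

We have $|R|\lesssim W$ and $\|\Lambda\varphi\|_*\lesssim\|\varphi\|_W$. Cauchy–Schwarz and (3) give, everywhere in $\mathfrak B$,
$$\|\psi[z]\|_F\lesssim\|\psi\|_*\|z\|_\infty,\qquad\|R[z]\|_F\lesssim\sqrt m\,|z|,\qquad\|Jz\|_W\lesssim\sqrt m\,|z|.\tag{4}$$
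The last bound improves to $\kappa|z|$ if $z$ is supported on one node. Together these bounds imply
$$\|S(\theta)-S(\theta')\|\lesssim\kappa|\theta-\theta'|.\tag{5}$$

Let $X$ be the capped dynamics, driven by $\zeta=(\zeta_0,B)$. Here $\zeta_0$ is standard Gaussian and $X_0$ is its projection onto $\mathfrak B$. Let $g$ be the dynamics with no data and the same noise. W.o.p., $g$ coincides on $[0,t_1]$ with a stationary Ornstein–Uhlenbeck process, and all $|f_x(g_t)|\le1/10$.

Negating two of the three vectors of a node, together with their noise, preserves the dynamics and $R$. We call this *sign symmetry*.

### B.1 Concentration in the noise

Call a path *calm* if $\|X_t\|_\infty\le L^2/2$ and $\|S(X_t)\|\le1/4$ along it. By (5), $\nabla^2V\succeq\frac12I$ at all points of $\mathfrak B$ within distance $\kappa^{-1/2}$ of a calm path. Nearby paths therefore contract.

For an independent noise $\zeta'$, let
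$$d\xi_t=-\nabla^2V(X_t)\xi_t\,dt+\sqrt2\,dB_t',\qquad\xi_0=\zeta_0'.$$
Define $\xi^g$ likewise for $g$. Given a calm path, $\xi_t$ is Gaussian with covariance at most $CI$.

**Lemma 2 (Local Gaussian concentration).** *Suppose $X$ is w.o.p. calm up to time $t$. Let $F$ be a vector-valued function of $X$ and $g$ at two times in $[0,t]$, bounded by $M^C$ together with its first two derivatives. Let $\dot F$ be its derivative along $(\xi,\xi^g)$. If $\sigma\ge M^{-C}$ and w.o.p. $\mathbb E_{\zeta'}\|\dot F\|_\circ\le\sigma$, then w.o.p.*
$$\|F-\mathbb EF\|_\circ\le CL\sigma.$$
*For $t=0$, calmness is not needed.*

*Proof.* Put $\zeta^\phi=\zeta\cos\phi+\zeta'\sin\phi$. The pair $(\zeta^\phi,\partial_\phi\zeta^\phi)$ has the law of $(\zeta,\zeta')$. Take a sufficiently fine polynomial grid in $[0,\pi/2]$. By (T1), w.o.p. every grid point has calm paths and $\|\partial_\phi F\|_\circ\le CL\sigma$, and both noises are bounded by $M^C$.

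By contraction, a uniform perturbation of the noise of size $\delta$ moves a calm path by at most $M^C\delta$. So between grid points the paths avoid the boundary and keep $\nabla^2V\succeq\frac12I$. Differentiating the equation twice in $\phi$ gives $\|\partial_\phi^2F\|_\circ\le M^C$.

Integrating over $\phi$ shows that w.o.p. $\|F(\zeta)-F(\zeta')\|_\circ\le CL\sigma$. Now average over $\zeta'$, using that $F$ is polynomially bounded. ∎

**Lemma 3 (The path stays calm).** *W.o.p., for all $t\le t_1$ and all $z$,*
$$\|X_t\|_\infty\le CL,\qquad\operatorname{amp}(X_t)\lesssim\sqrt M,\qquad\|J_tz\|_W\lesssim|z|,\qquad\|S_t\|\lesssim\kappa .$$

*Proof.* First suppose Lemma 2 applies up to time $t$. Each function below has mean zero by sign symmetry. By (T1), we may replace $\xi$ by a standard Gaussian vector.

*Coordinates and amplitude.* A coordinate has $\sigma=O(1)$. Also $\operatorname{amp}(z)\le\|\sum_hz_hP_h\|$, where $P_h$ are the permutation matrices of the regular representation. So (T1) gives $\sigma\lesssim\sqrt M$.

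*The Jacobian.* In the $W$-norm, the $u$-part of $J$ is the direct sum over $a$ of the matrices
$$\big(s\sqrt{W_{abc}/K}\;v_{jb}w_{jc}\big)_{(b,c),\,j}.$$
Replace $v$ by a Gaussian. The first variance matrix in (T1) is block diagonal in $b$, and each block has trace $\lesssim\sum_cW_{abc}\lesssim1$. The second is diagonal with entries $\lesssim m/K$. The other terms are symmetric, so $\sigma\lesssim1$.

*The matrix $S$.* The derivative of $R[w_j]$ is $R[\xi_{w_j}]-(\Lambda J\xi)[w_j]$. The first term has expected norm $\lesssim\sqrt m$ by (4) and (T1). By the Jacobian bound, the pairing of the second term with a matrix $Z$ has variance $\lesssim\sum N_{ab}Z_{ab}^2$. Up to logarithms, it is thus dominated by a Gaussian matrix with independent entries of variance $N_{ab}$. That matrix has expected norm $\lesssim\sqrt m$. Hence $\|S\|\lesssim\kappa$.

*Continuation in time.* Let $\mathsf P(t)$ assert that, with probability at least $1/2$, we have $\|X\|_\infty\le L^2/4$ and $\|S\|\le1/8$ on $[0,t]$. The estimates at time zero give $\mathsf P(0)$.

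Assume $\mathsf P(t)$. By (T2), with probability $1-e^{-L^2/2}$ the noise is within Cameron–Martin distance $L$ of a noise with those bounds. Contraction keeps the two paths within distance $CL$, so $X$ is calm by (5). The estimates above then hold up to time $t$, and they imply $\mathsf P(t+M^{-C})$. No constants deteriorate in this step, so we can iterate up to $t_1$. ∎

Define the two-time kernel $\Theta_{r,t}(x',x)=\langle\nabla f_{x'}(X_r),\nabla f_x(X_t)\rangle$.

**Lemma 4 (Nearly diagonal kernel).** *W.o.p., for all $r,t\le t_1$ and all $x\in H^3$:*

1. *$\Theta_{r,t}(x,x)=3s^2e^{-2|t-r|}+\tilde O(\kappa)$, and $\sum_{x'\ne x}W_{x'}\Theta_{r,t}(x',x)^2\lesssim\kappa^2$.*
2. *$\sum_{b,c}(\mathbb Ef_{(a,b,c)}(X_t))^2\lesssim m$ for every $a$.*
3. *Unless $x$ is a training triple $(a_i,b_i,y_i)$, we have $f_x(X_t)=f_x(g_t)+\mathbb Ef_x(X_t)+\tilde O(\varepsilon)$.*

*In particular, each cell has at most $M/(2L)$ wrong logits outside $[-\frac12,\frac12]$.*

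*Proof.* We have $\xi_t-\xi_t^g=-\int_0^te^{r-t}\nabla^2U(X_r)\xi_r\,dr$. So, given the path,
$$\operatorname{std}\langle z,\xi_t-\xi_t^g\rangle\lesssim\kappa|z|+\sup_r\|\Lambda_rJ_rz\|_*.\tag{6}$$
For a fixed $z$ supported on one node, the right side is $\lesssim\kappa|z|$. Lemma 2 and sign symmetry give w.o.p.
$$|\langle z,X_t-g_t\rangle|\lesssim\kappa|z|,\qquad|\langle z,X_t\rangle|\lesssim|z|.$$

Let $(u,v,w)$ be a node of $X_t$, and let $(u^g,v^g,w^g)$ be the same node of $g_t$. Fix a matrix $Z$ with $\|Z\|_F=1$. Applying the last display to the rows of $Z$ gives $|Zw|\lesssim1$ and $|Z(w-w^g)|\lesssim\kappa$. The derivative of $v^\top Zw-(v^g)^\top Zw^g$ is
$$(\xi_v-\xi_v^g)^\top Zw+(\xi_v^g)^\top Z(w-w^g)$$
plus the symmetric terms. It has standard deviation $\lesssim\kappa$. Hence w.o.p.
$$v^\top Zw=(v^g)^\top Zw^g+\tilde O(\kappa),\qquad v^\top Zw=\tilde O(1).\tag{7}$$

(1) Each kernel entry has gradient $\lesssim K^{-1/2}$, so it is within $\tilde O(K^{-1/2})$ of its mean. It vanishes unless $x'$ shares a coordinate with $x$, and these $x'$ have total weight $O(m)$. The fluctuation therefore has $W$-norm $\lesssim\kappa$.

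By exchangeability of nodes, the mean of the $u$-part of the kernel is
$$\mathbf 1[a=a']\,s^2\,\mathbb E[v_b(t)w_c(t)v_{b'}(r)w_{c'}(r)].$$
Pair this with $Z_{b'c'}$ and apply (7) to both factors. It is within $\tilde O(\kappa)$ in Frobenius norm of $s^2e^{-2|t-r|}\mathbf 1[x'=x]$. The other two parts are symmetric, and $W\lesssim1$.

(2) By (7), $\sum_{b,c}Z_{bc}\mathbb Ef_{(a,b,c)}=s\sqrt K\,\mathbb E[u_a\,v^\top Zw]\lesssim\sqrt K\kappa=\sqrt m$.

(3) The derivative of $f_x(X_t)-f_x(g_t)$ is
$$\langle\nabla f_x(X_t)-\nabla f_x(g_t),\xi^g_t\rangle+\langle\nabla f_x(X_t),\xi_t-\xi^g_t\rangle.$$
The first term has standard deviation $\lesssim\|X_t-g_t\|_\infty\lesssim\kappa$. The dataset gives $x$ weight $\lesssim1/M$, so (6) and part 1 bound the second by $\tilde O(\kappa+M^{-1/2})$. Apply Lemma 2.

The final claim follows from parts 2 and 3, since $m\le M/L^A$. ∎

### B.2 Sensitivity to the samples

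For a family $(z_i)$ in a Hilbert space, let
$$\|(z_i)\|_{\rm B}^2=\sup_{|z|=1}\sum_i\langle z,z_i\rangle^2.$$
Expanding the second factor in coordinates shows that
$$\|(z_i\otimes z_i')\|_{\rm B}\le\|(z_i)\|_{\rm B}\max_i|z_i'|.\tag{8}$$

Consider at most $n$ datasets in the pool. Suppose the $i$-th differs from the base dataset only on a set $\mathcal O_i$ of at most two cells, and each cell lies in $\lesssim1$ of these sets. Run all of them with the same noise. Let $\Delta_i$, $\varphi_i$ and $\delta_i$ be the resulting changes in the weights, logits and residual. Logits are measured in $\|\cdot\|_W$ and residuals in $\|\cdot\|_*$.

**Lemma 5 (Replacing samples).** *W.o.p., for all $t\le t_1$:*

1. *$|\Delta_i|\lesssim1$, and $\varphi_i(x,t)=3s^2\int_0^te^{-3(t-r)}\delta_i(x,r)\,dr+\tilde O(\kappa)$ for every $x$.*
2. *$\|(\delta_i)\|_{\rm B}\lesssim1$.*
3. *If the cell of $x$ occurs in none of the datasets, then $\sum_i\varphi_i(x)^2\lesssim\kappa$.*

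*Proof.* Work on the event that Lemmas 3 and 4 hold for all the datasets. The changed samples exert a force $\lesssim1$, so contraction gives $|\Delta_i|\lesssim1$.

Put $Q_i=\varphi_i-J\Delta_i$. Both $\|Q_i\|_W$ and $\|Q_i\|_\infty$ are $\lesssim K^{-1/2}$. Hence $\|\varphi_i\|_W\lesssim1$ and $\|\delta_i\|_*\lesssim1$. With $J^i=J(X+\Delta_i)$,
$$\dot\Delta_i+\Delta_i=J^\top\delta_i+E_i,\qquad E_i=(J^i-J)^\top(R+\delta_i).\tag{9}$$
Let $\bar b=1+\sup_{t\le t_1}\|(\Delta_i)\|_{\rm B}$.

**Step 1: the error $E_i$.** Fix a unit vector $z$ and put $\eta_i=(J^i-J)z$. Then $\langle R,\eta_i\rangle$ is $\langle z,S\Delta_i\rangle$ plus a quadratic form in $\Delta_i$. By (4), this form has Frobenius norm $\lesssim\kappa$. By (8), $\sum_i\langle R,\eta_i\rangle^2\lesssim\kappa^2\bar b^2$.

For $x=(a,b,c)$, let $z^x$ be the restriction of $z$ to the weights on which $f_x$ depends. Then $\eta_i(x)$ is a linear plus a quadratic form in $\Delta_i$, with coefficient norms $\lesssim|z^x|/\sqrt K$. Therefore
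$$\sum_i\langle\delta_i,\eta_i\rangle^2\lesssim\sum_i\|\eta_i\|_W^2\lesssim\frac{\bar b^2}K\sum_xW_x|z^x|^2\lesssim\kappa^2\bar b^2 .$$
So $\|(E_i)\|_{\rm B}\lesssim\kappa\bar b$. The same argument for a single index gives $|E_i|\lesssim\kappa$. Integrating (9), pairing with $\nabla f_x(X_t)$ and using Lemma 4(1) proves part 1.

**Step 2: other samples move little.** Split $\delta_i=\delta_i^{\rm in}+\delta_i^{\rm out}$ according to whether the cell lies in $\mathcal O_i$. Put
$$\Delta_i^0=\int_0^te^{r-t}J_r^\top\delta_i^{\rm in}\,dr,\qquad\Delta_i^1=\Delta_i-\Delta_i^0.$$
The tensors $\delta_i^{\rm in}$ have $\ell_1$ norm $\lesssim1$, and their supports overlap $\lesssim1$ times. So for each node $j$,
$$\|(\Delta_i^0)\|_{\rm B}\lesssim1,\qquad\|(\Delta_{ij}^0)_i\|_{\rm B}\lesssim\kappa,\qquad|\Delta_{ij}^0|\lesssim K^{-1/2}.\tag{10}$$
Lemma 4(1) gives $\|(J\Delta_i^0)^{\rm out}\|_W\lesssim\kappa$. Convexity gives $\langle\delta_i^{\rm out},\varphi_i\rangle\le0$. Hence
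$$\tfrac12\tfrac d{dt}|\Delta_i^1|^2+|\Delta_i^1|^2=\langle\delta_i^{\rm out},\varphi_i-Q_i-J\Delta_i^0\rangle+\langle E_i,\Delta_i^1\rangle\le L^C\kappa .$$
Thus $|\Delta_i^1|\lesssim\sqrt\kappa$ and $\|\varphi_i^{\rm out}\|_W\lesssim\sqrt\kappa$.

**Step 3: the remainder $Q_i$.** Let $Z_i=(\Delta_{ij}\otimes\Delta_{ij})_{j\le K}$, and use
$$\Delta\otimes\Delta=\Delta^0\otimes\Delta^0+\Delta^1\otimes\Delta+\Delta^0\otimes\Delta^1.$$
By (8) and (10), each node contributes $\lesssim\kappa^2/K$ to the squared B-norm of the first term. The other two terms have B-norm $\lesssim\sqrt\kappa\,\bar b$. So $\|(Z_i)\|_{\rm B}\lesssim\sqrt\kappa\,\bar b$.

Now $Q_i$ is a linear image of $(Z_i,Z_i\otimes\Delta_i)$ under a map that does not depend on $i$. By Cauchy–Schwarz over nodes and (3), this map has norm $\lesssim1$, both into the $W$-norm and into each single entry. Therefore
$$\|(Q_i)\|_{\rm B}\lesssim\sqrt\kappa\,\bar b,\qquad\sum_iQ_i(x)^2\lesssim\kappa\bar b^2,\qquad\sum_i\varphi_i(x)^2\lesssim\bar b^2.\tag{11}$$

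**Step 4: closing the estimate.** Put $Y_i=\delta_i+\Lambda\varphi_i$. Bounded overlap gives $\|(Y_i^{\rm in})\|_{\rm B}\lesssim1$.

Outside $\mathcal O_i$, the tensor $Y_i$ is a Taylor remainder. By the last claim of Lemma 4, the third-derivative bound of Lemma 1 holds on the segment between the two logit vectors. For $\|\alpha\|_W=1$ we have $\|\hat\alpha\|_W\le C$, so
$$\sum_i\langle\alpha,Y_i^{\rm out}\rangle^2\lesssim\sum_i\|\varphi_i^{\rm out}\|_W^2\sum_xW_x\hat\alpha_x^2\,\varphi_i(x)^2\lesssim\kappa\bar b^2 .$$
Rewrite (9) as
$$\dot\Delta_i=-(I+J^\top\Lambda J)\Delta_i+J^\top(Y_i-\Lambda Q_i)+E_i .$$
The linear flow is the same for all $i$ and contracts at rate at least $1$. Hence $\bar b\lesssim1+\sqrt\kappa\,\bar b$, which gives $\bar b\lesssim1$.

Part 2 follows from $\delta_i=Y_i-\Lambda J\Delta_i-\Lambda Q_i$. For part 3, note that $\delta_i(x)=0$. Then (9) and Lemma 4(1) give $\sum_i\langle\nabla f_x,\Delta_i\rangle^2\lesssim\kappa^2$, and (11) bounds the remainder. ∎

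### B.3 The memorizing state

**Proposition 1 (Logits and residual).** *Consider the original dynamics (1). W.o.p. over data and noise, for all $t\le t_1$, the point $\theta_t$ lies in the interior of $\mathfrak B$, and the following hold.*

1. *For all $x$, $\;f_x(\theta_t)=f_x(g_t)+3s^2\int_0^te^{-3(t-r)}R_x(\theta_r)\,dr+\tilde O(\varepsilon)$.*
2. *All wrong logits lie in $[-\frac15,\frac15]$, and $1-q_i(y_i)\ge L^{-6}$. If $t\ge1$, then $\ell_i\le1/L$.*
3. *For an absolute constant $C_1$ and all $z\ne0$,*
$$\operatorname{amp}(\theta_t)<L^{C_1}\sqrt M,\qquad\|R(\theta_t)[z]\|<L^{C_1}\big(\sqrt m\,\|z\|_\infty+p\operatorname{amp}(z)\big).\tag{12}$$

*Proof.* We first prove these claims for $X$.

**Concentration in the data.** Let $G(\Omega)$ be the noise average of a polynomially bounded function $F$. Condition on a regular pool, and let the $i$-th bit select sample $i$ or its independent copy. Suppose $\mathbb E\|\sum_i\gamma_i\partial_iG\|_\circ\le\sigma$ for every selection, where $\sigma\ge M^{-C}$.

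Apply (T1) and (T3) with $q=L^2$. They show that the values of $G$ at complementary selections w.o.p. differ by $\lesssim\sigma$. These two selections are independent training sets, so w.o.p.
$$\|G-\mathbb E_\Omega G\|_\circ\lesssim\sigma.\tag{13}$$
By Jensen's inequality, it suffices to check the hypothesis for $F$, w.o.p. over the noise.

**Part 1.** The maps $(a,b,c)\mapsto(ha,bh',hch')$ preserve the law of the data and the noise. So the mean of $f_{(a,b,c)}(X_t)$ over both depends only on $a^{-1}cb^{-1}$. For fixed $a$, each value occurs $M$ times. By Lemma 4(2), this mean is $\lesssim\sqrt p$.

Let $X^-$ be trained with the cell of $x$ deleted. That cell is present with probability at most $p$, so by Lemma 5(1) the mean of $f_x(X_t^-)$ is also $\lesssim\sqrt p$. Lemma 5(3) and (13) show that its noise average is w.o.p. $\lesssim\varepsilon$. Lemma 4(3) then gives $f_x(X_t^-)=f_x(g_t)+\tilde O(\varepsilon)$. Restoring the cell with Lemma 5(1) proves part 1.

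**Part 2.** A wrong label has $|R_x|\lesssim1/M$, so its logit lies in $[-\frac15,\frac15]$. The cap is therefore inactive.

Consider a training triple of multiplicity $k\le L^2$, and let $\Upsilon(t)$ be the integral term in part 1. Its logit is within $1/5$ of $\Upsilon$. So, up to absolute constants in the second relation,
$$\dot\Upsilon=-3\Upsilon+3kL^3(1-q_i(y_i)),\qquad1-q_i(y_i)\asymp(1+e^{\Upsilon}/M)^{-1}.$$
Below $L+\frac32\log L$ we have $\dot\Upsilon\ge cL^{3/2}$. At $L+\log(kL^3)$ we have $\dot\Upsilon<0$. Thus $\Upsilon$ passes the first level before time $1$, stays above it, and never passes the second. Both bounds follow.

**Part 3.** The first inequality is in Lemma 3. For the second, define
$$\|\psi\|_\circ=\max\frac{|\mathbf 1_{\mathcal A}^\top\psi[z]\mathbf 1_{\mathcal B}|}{\sqrt{|\mathcal A||\mathcal B|}},$$
where the maximum runs over the contracted index, $z\in\{\pm1\}^H$, and sets with $|\mathcal A||\mathcal B|\ge M/p$. For a Gaussian tensor with covariance $\operatorname{diag}W$, each of these at most $3\cdot8^M$ ratios has variance $\lesssim p$, by (3). Its expected seminorm is therefore $\lesssim\sqrt m$.

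By Lemmas 3 and 5(2), both $\Lambda J\xi$ and $\sum_i\gamma_i\delta_i$ have covariance at most $L^C\operatorname{diag}W$. Let $\bar R$ be the mean of $R$ over data and noise. Lemma 2 and (13) give w.o.p. $\|R-\bar R\|_\circ\lesssim\sqrt m$.

By the symmetry used in part 1,
$$\bar R(a,b,c)=\sum_h\phi(h)\,\mathbf 1[c=ahb],\qquad\sum_h\phi(h)=0,\qquad\sum_h|\phi(h)|\lesssim p .$$
Contracting $\mathbf 1[c=ahb]$ with $z$ gives, up to row and column permutations, the matrix of convolution by $z$. This is a constant matrix independent of $h$, plus a matrix of norm $\operatorname{amp}(z)$. The constant parts cancel, so $\|\bar R[z]\|\lesssim p\operatorname{amp}(z)$.

For sets with $|\mathcal A||\mathcal B|<M/p$, use $|R|\lesssim W$ and (3) directly. For all sets we obtain
$$|\mathbf 1_{\mathcal A}^\top R[z]\mathbf 1_{\mathcal B}|\lesssim\big(\sqrt m\|z\|_\infty+p\operatorname{amp}(z)\big)\sqrt{|\mathcal A||\mathcal B|}.$$
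Decomposing into level sets writes any unit vector as a combination of normalized indicators, with coefficients of $\ell_1$ norm $O(\sqrt L)$. This proves (12).

Finally, $X_0$ and $\theta_0$ can be coupled to agree w.o.p. Since the cap is inactive, w.o.p. $X=\theta$ on $[0,t_1]$. ∎

## C Metastability (Secs. 3 and 4)

From now on we use the original cross-entropy. By Markov's inequality, w.o.p. the training set is such that Proposition 1 holds w.o.p. over the noise. Fix such a set.

Let $\mathcal C=\{\theta\in\mathfrak B:\operatorname{amp}(\theta)\le\lambda_*\}$. This set is convex. Let $\pi_{\mathcal C}$ be $\pi$ conditioned on it.

**Lemma 6 (Free-energy barrier).** *The total variation distance between $\mu_{t_1}$ and $\pi_{\mathcal C}$ is negligible, and*
$$\pi_{\mathcal C}(\operatorname{amp}\ge\lambda_*/2)\le4\exp(-cD_-\Gamma/L^{2C_1}).$$

*Proof.* Let $\mathcal G$ be the open set of interior points satisfying (12). On it, $\operatorname{amp}\le\lambda_*/4$.

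Fix $\theta\in\mathcal G$. Since $p\lambda_*=\sqrt K/L^{C_1}$, the Hessian of $\theta'\mapsto\langle R(\theta),f(\theta')\rangle$ has norm at most $2s(L^{C_1+2}\kappa+1)\le\frac12$ throughout $\mathcal C$. Convexity of the loss in the logits now gives
$$V(\theta')\ge V(\theta)+\langle\nabla V(\theta),\theta'-\theta\rangle+\tfrac14|\theta'-\theta|^2\qquad(\theta'\in\mathcal C).$$
For $\theta'\in\mathbb R^{3MK}$, let $\tilde V(\theta')$ be the supremum of the right side over $\theta\in\mathcal G$. Then $\tilde V$ is finite and $\frac12$-strongly convex. It is at most $V$ on $\mathcal C$ and equals $V$ on $\mathcal G$. Let $\tilde\pi\propto e^{-\tilde V}$.

Start the Langevin diffusion for $\tilde V$ from $\gamma$. It agrees with (1) until it leaves $\mathcal G$, and hence w.o.p. until time $t_1$. Also $\mathrm{KL}(\gamma\|\tilde\pi)\le M^C$. By (T4) and Pinsker's inequality, $\mu_{t_1}$ is negligibly far from $\tilde\pi$. In particular, $1-\tilde\pi(\mathcal G)$ is negligible.

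The comparison between $V$ and $\tilde V$ gives $\pi_{\mathcal C}\le\tilde\pi/\tilde\pi(\mathcal G)$, which proves the first claim. By Plancherel's identity, $\operatorname{amp}$ is $\sqrt{M/D_-}$-Lipschitz. Its median under $\tilde\pi$ is at most $\lambda_*/4$. The second claim follows from (T4). ∎

**Proof of Theorem 1 and the lower bound in Theorem 2.** Start (1) from $\pi_{\mathcal C}$ and kill it when its amplitude reaches $\lambda_*$. Since $\pi$ is invariant, the surviving law is at most $\pi_{\mathcal C}$ at every time.

Take a time grid of mesh $M^{-9}$. To be killed, the process must either be alive with amplitude at least $\lambda_*/2$ at a grid time, or gain $\lambda_*/2$ within one step. So the probability of being killed by time $T\ge1$ is at most
$$2TM^9\big(4e^{-cD_-\Gamma/L^{2C_1}}+e^{-M^2}\big).$$
This is negligible for $T=T_-$ if $C\ge2C_1+1$.

Together with Proposition 1 and Lemma 6, this shows that w.o.p. $T_{\rm em}>T_-$. It also shows that $\mu_t$ is negligibly far from $\mu_{t_1}$ for $t\in[t_1,T_-]$. It remains to prove Theorem 1 for $t\le t_1$.

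The training claim is Proposition 1(2). On a held-out cell $R=0$, so its logits are within $L^{-3}$ of those of a Gaussian network. Given that network's $u$ and $v$, its logits on the cell are i.i.d. centered Gaussians, w.o.p. with standard deviation at least $s/2$.

A correct prediction requires the true Gaussian logit to be the largest after an upward shift of $2L^{-3}$. Within $L$ standard deviations, this shift changes its density by a factor $1+o(1)$. The probability is therefore at most $(1+o(1))/M$. ∎

## D Escape and generalization (Secs. 4 and 5)

Let $\mathcal I(\mu)=\mathbb E_\mu|\nabla\log(d\mu/d\pi)|^2$. The free energy differs from $\mathrm{KL}(\mu\|\pi)$ by a constant. Entropy dissipation shows that $\mathcal F(\mu_t)$ is nonincreasing and that
$$\mathcal F(\mu_T)+\int_0^T\mathcal I(\mu_t)\,dt\le\mathbb E_\gamma U\lesssim n.\tag{14}$$

### D.1 Crossing the barrier

For a distribution $\nu$ on irreps, define
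$$\Phi_\nu(\theta)=\frac1n\sum_i\sum_cq_i(c)\big(1-\chi_\nu(y_ic^{-1})\big)\ge0.$$

**Lemma 7 (A persistent residual forces motion).** *Fix $k\ge1$. Let $\nu$ be supported in dimensions at most $D$, and assume (2) with $A$ large in terms of $k$. There is $C_k$, independent of $A$, such that*
$$\mathcal I(\mu_t)\le\exp(-L^{C_k}D\Gamma)\quad\Longrightarrow\quad\mu_t(\Phi_\nu\ge L^{-k})\le L^{-k}.$$

*Proof.* Write $\mu=\mu_t$, and suppose the conclusion fails. Call a coordinate *large* if its absolute value exceeds $L^2/2$. By (14) and the entropy inequality, the expected number of large coordinates is at most $\mathrm{KL}(\mu\|\gamma)+1\lesssim\kappa^2MK$.

Let $\mathcal Z$ be the set where $\Phi_\nu\ge L^{-k}$ and at most $\kappa MK$ coordinates are large. By Markov's inequality, $\mu(\mathcal Z)\ge L^{-k}/2$.

**Step 1: random irrep directions.** Draw $\rho\sim\nu$, of dimension $d$, and independent uniform unit vectors $e_1,e_2,e_3\in\mathbb C^d$. Put
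$$\omega^u_a=\frac d{\sqrt D}\operatorname{Re}e_1^*\rho(a)e_2,\qquad\omega^v_b=\sqrt d\operatorname{Re}e_2^*\rho(b)e_3,\qquad\omega^w_c=\sqrt d\operatorname{Re}e_3^*\rho(c)^{-1}e_1 .$$
Phase invariance and $\mathbb E\,e_le_l^*=I/d$ give
$$\mathbb E[\omega_a^u\omega_b^v\omega_c^w]=\frac{\chi_\nu(abc^{-1})}{4\sqrt D}.\tag{15}$$
W.o.p. $\|\omega\|_\infty\le L$. Otherwise replace $\omega$ by $0$, which changes (15) negligibly.

**Step 2: moving one node.** Choose a smooth $\eta:[-L^2,L^2]\to[0,1]$ that equals $1$ on the middle half, vanishes at the endpoints, and has $|\eta'|\le4/L^2$. For a node $j$ and $\tau\in[0,1]$, let $\mathsf T_\tau$ send each coordinate $\theta_l$ of that node to $\theta_l+\tau\omega_l\eta(\theta_l)$. This is a diffeomorphism of $\mathfrak B$. Define its cost by
$$G(\tau,\theta)=V(\mathsf T_\tau\theta)-V(\theta)-\log\det\nabla\mathsf T_\tau(\theta).$$
A change of variables gives, for every $F\ge0$,
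$$\int F(\mathsf T_\tau\theta)\,e^{-G(\tau,\theta)}\,d\pi=\int F\,d\pi.\tag{16}$$

Multiply $\omega^u,\omega^v,\omega^w$ by signs. For an absolute $C_2$, the average cost over the four sign patterns with product $\pm1$ is at most
$$L^{C_2}M\tau^2\mp\tau^3\,\Xi,\qquad\Xi=\frac s{\sqrt K}\big\langle R,\ \omega^u\eta(u_j)\otimes\omega^v\eta(v_j)\otimes\omega^w\eta(w_j)\big\rangle.\tag{17}$$
Indeed, the linear terms of the weight decay and the log-determinant average to zero, and their remainders are $\lesssim M\tau^2$. Each logit changes by $\lesssim\tau/\sqrt K$, so linearizing the loss in the logits costs $\lesssim n\tau^2/K\le M\tau^2$. In the change of the logits, only the term containing all three signs survives the average.

**Step 3: the gain.** By (15), $\mathbb E_\omega\Xi$ is, up to a negligible error,
$$\frac{\beta s}{4\sqrt{KD}}\sum_i\eta(u_{ja_i})\eta(v_{jb_i})\sum_cq_i(c)\big[\eta(w_{jy_i})-\eta(w_{jc})\chi_\nu(y_ic^{-1})\big].$$
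If none of $u_{ja_i},v_{jb_i},w_{jy_i}$ is large, the bracket is at least $(1-\chi_\nu(y_ic^{-1}))/2$. Otherwise the $i$-th summand is at least $-1$. On $\mathcal Z$, the latter case covers an $O(\kappa)$ fraction of the pairs $(i,j)$, by (3).

So for $\theta\in\mathcal Z$ and uniform $j$,
$$\mathbb E_{j,\omega}\Xi\ge2\Xi_0,\qquad\Xi_0=L^{-k}n/\sqrt{KD}.$$
Since $|\Xi|\le M^C$, we have $\Xi\ge\Xi_0$ with probability at least $M^{-C}$.

**Step 4: a path with a low barrier.** Put
$$\tau_0=2L^{C_2}M/\Xi_0,\qquad Z=L^{C_2}M\tau_0^2=4L^{3C_2+2k}D\Gamma.$$
By (2), $\tau_0\le1$. If $\Xi\ge\Xi_0$, then (17) shows that some sign pattern has cost at most $-Z$ at $\tau_0$.

The eight costs sum to at most $8Z$ on $[0,\tau_0]$. Until one of them first reaches $-Z$, each is therefore at most $15Z$. Round this first time down to a fine polynomial grid, and average over $j$, $\omega$, the signs and the grid.

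We obtain one fixed path $(\mathsf T_r)_{r\le\tau}$ and a set $\mathcal Z'$ with $\mu(\mathcal Z')\ge M^{-C}$, on which
$$G(\tau,\theta)\le-Z/2,\qquad\max_{r\le\tau}G(r,\theta)\le15Z .$$

**Step 5: contradiction.** Let $F=\sqrt{d\mu/d\pi}$, so that $\mathcal I(\mu)=4\int|\nabla F|^2d\pi$. By (16) and Cauchy–Schwarz along the path,
$$\mu(\mathcal Z')\le2\int_{\mathcal Z'}(F\circ\mathsf T_\tau)^2d\pi+2\int_{\mathcal Z'}(F\circ\mathsf T_\tau-F)^2d\pi\le2e^{-Z/2}+|\omega|^2e^{15Z}\,\mathcal I(\mu).$$
Since $Z\ge L^2$, this is impossible when $\mathcal I(\mu)\le e^{-16Z}$. ∎

**Proof of the upper bound in Theorem 2.** Let $\nu$ be a single nontrivial irrep of dimension $D_-$, so $\sum_h\chi_\nu(h)=0$.

In the states described by Proposition 1(2), each wrong class of each sample has probability at least $L^{-6}/(eM)$. Hence $\Phi_\nu\ge L^{-7}$ in those states. By Lemma 6, this holds w.o.p. under $\pi_{\mathcal C}$. The domination of the surviving law in Appendix C then gives, uniformly in $t\ge t_1$,
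$$\mathbb P(T_{\rm em}>t)\le\mu_t(\Phi_\nu\ge L^{-7})+\text{negligible}.$$
By (14), some $t\in[t_1,\exp(L^CD_-\Gamma)]$ satisfies the hypothesis of Lemma 7 with $k=7$. At that time the right side is at most $1/L$. ∎

### D.2 From a small residual to generalization

**Lemma 8 (Compression).** *Let $\bar r=\mathbb E_\mu\frac1n\sum_i(1-q_i(y_i))$. Then*
$$\mathcal F(\mu)\le\tfrac12\mathcal I(\mu)+\tilde O\big(n\sqrt{\bar r}\big).$$

*Proof.* Let $\mu_l$ and $\pi_l$ be the conditional laws of coordinate $l$ given the others. Let $\gamma^{(1)}$ be the one-dimensional marginal of $\gamma$. Tensorization of entropy and Jensen's inequality give
$$\mathrm{KL}(\mu\|\gamma)\le\sum_l\mathbb E\,\mathrm{KL}(\mu_l\|\gamma^{(1)})\le\sum_l\mathbb E\big[\mathrm{KL}(\mu_l\|\pi_l)+\mathbb E_{\gamma^{(1)}}U-\mathbb E_{\mu_l}U\big].$$
The logits are affine in each coordinate, so $\pi_l$ has a 1-strongly convex potential. By (T4), the KL terms on the right sum to at most $\mathcal I(\mu)/2$.

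Changing one coordinate within the box changes each logit by at most $1$. It therefore changes $\partial_l^2U$ by at most a constant factor. Since $\gamma^{(1)}$ has mean zero, Taylor's theorem bounds the remaining terms by
$$\mathbb E_\mu\Big[-\theta\cdot\nabla U+CL^4\sum_l\partial_l^2U\Big].$$
We have $\operatorname{Var}_q(z)\le\sum_{c\ne y}q_c(z_c-z_y)^2$, which gives $\sum_l\partial_l^2U\lesssim\sum_i(1-q_i(y_i))$.

Let $\operatorname{Ent}$ denote Shannon entropy. Since $f$ is homogeneous of degree three,
$$-\theta\cdot\nabla U=3\langle R,f\rangle=3\beta\sum_i\operatorname{Ent}(q_i)-3U .$$
Finally, $\operatorname{Ent}(q_i)\lesssim\sqrt{1-q_i(y_i)}$. Move $3\,\mathbb E_\mu U$ to the left side and apply Jensen's inequality. ∎

**Proof of Theorem 3.** Take $\nu$ from the definition of $D_+$. Then $\frac1n\sum_i(1-q_i(y_i))\le L\Phi_\nu$.

Fix a large absolute constant $k$. By (14) and Lemma 7, some time $t_*\le\exp(L^CD_+\Gamma)$ has $\mathcal I(\mu_{t_*})\le1$ and $\bar r\le2L^{1-k}$. Lemma 8 gives $\mathcal F(\mu_{t_*})\le n/L^2$. By monotonicity, this bound holds at all later times.

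We finish with the PAC-Bayes argument of Catoni (2007). Let $\mathrm{err}(\theta)$ be the error on the full table, and let $\widehat{\mathrm{err}}(\theta)$ be the training error. For fixed $\theta$,
$$\mathbb E_\Omega\exp\!\big(n[(1-e^{-1})\,\mathrm{err}(\theta)-\widehat{\mathrm{err}}(\theta)]\big)\le1 .$$
Integrate over $\gamma$, then apply Markov's inequality and the entropy inequality. With probability at least $1-e^{-L^2}$, simultaneously for all $\mu$,
$$(1-e^{-1})\,\mathbb E_\mu\mathrm{err}\le\mathbb E_\mu\widehat{\mathrm{err}}+\frac{\mathrm{KL}(\mu\|\gamma)+L^2}n\le\frac{\mathcal F(\mu)+L^2}n .$$
The last step holds because every misclassified sample has $\beta\ell_i\ge1$.

Thus $\mathbb E_{\mu_t}\mathrm{err}=O(L^{-2})$ for $t\ge t_*$. At least half of the cells are held out, so the expected held-out error is at most $1/L$. ∎
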